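# Weakly Aggregative Modal Logic: Optimal Characterization and a Map of First-Degree Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Ding proved a van Benthem–Rosen theorem for the weakly aggregative modal logics $\mathbb K_n$ and showed that these logics lack Craig interpolation for $n\ge2$. We strengthen both results for every $n\ge 2$. First, an invariant first-order formula of quantifier rank $q\ge n$ has a modal equivalent of depth at most $2^{q-n+1}-1$. This bound is optimal, and smaller than the one they conjectured. Second, exactly seventeen consistent extensions of $\mathbb K_n$ by axioms of modal depth at most one have Craig interpolation. These seventeen have uniform interpolation, and the others lack even weak interpolation. Finally, deciding whether an implication has an interpolant in $\mathbb K_n$ is PSpace-complete for formulas written as strings, and coNExpTime-complete when subformulas may be shared.

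## 1 Introduction

Two colleagues describe a committee with three seats:

- Ann says that it includes a logician who speaks French and a logician who does not.
- Bob says that it includes a non-logician who plays chess and a non-logician who does not.

One of them is mistaken, since together they need four seats. Now try to state their disagreement using only "some member is" and their one common word, "logician". You cannot: they agree that some member is a logician and that some member is not. Is this an accident of the example, or does almost every way of reasoning about small groups run into such trouble?

Read $\Box\varphi$ as "every relevant $n$-tuple has a member satisfying $\varphi$". The logic of this reading is the weakly aggregative system $\mathbb K_n$ of Schotch and Jennings [17], proved complete by Apostoli and Brown [2]. Our story retells a counterexample of Liu, Wang and Ding [14], who showed that Craig interpolation fails in $\mathbb K_n$ for all $n\ge2$. They asked which extensions have the property, and left $\mathbb K_n\oplus\mathtt T$ open. They also characterized the language as a bisimulation-invariant fragment of first-order logic. For quantifier rank $q$, their proof uses Otto's locality radius $2^q-1$ [16], and they conjectured that the least radius is $\lceil(2^q-1)/n\rceil$.

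Some parts of the interpolation map are known. The journal version [13] exhibits an extension of $\mathbb K_2$ with Craig interpolation. Among normal logics, $\mathbb K$ and $\mathbb K\oplus\mathtt T$ have uniform interpolation (see [5]). Jung and Kołodziejski [9] showed that the logic of frames with at most $b$ successors per point has Craig interpolation iff $b\le2$, and that interpolant existence is coNExpTime-complete for $b\geq 3$. Sufficient conditions for interpolation in monotone logics are given by Hansen [8] and Dvorkin [6].

We study the *first-degree* extensions of $\mathbb K_n$, those given by any set of axioms of modal depth at most one. This is the family whose completeness was treated by Apostoli [1]; its normal members are described by Soncodi [19]. We address three questions:

- What modal depth does the characterization theorem need?
- Which first-degree extensions of $\mathbb K_n$ have interpolation?
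- How hard is it to recognize the implications that have an interpolant in $\mathbb K_n$?

The first answer is exactly $2^{q-n+1}-1$, for $q\ge n$. The second is a list of seventeen consistent logics that does not depend on $n$. Only four of them are non-normal, and $\mathbb K_n\oplus\mathtt T$ is not on the list. Interpolation was known for several of the seventeen, so the main point is that there are no others. The third answer is PSpace-complete or coNExpTime-complete, depending on how formulas are represented.

Section 2 fixes notation. Sections 3, 4 and 5 take up the three questions in turn, and Section 6 concludes.

## 2 Preliminaries

Throughout, $n\ge2$ is fixed. Formulas are built from countably many letters and $\top$ by $\neg,\wedge,\Box$, with $\Diamond=\neg\Box\neg$.

**Definition 1.** An *$n$-model* (or *model*) is $\mathcal M=(W,R,V)$, where $R\subseteq W^{n+1}$ and $V$ is a valuation. If $Rwv_1\dots v_n$, then $(v_1,\dots,v_n)$ is a *successor tuple* of $w$. We put $w\models\Box\varphi$ iff every successor tuple of $w$ has an entry satisfying $\varphi$. Thus $w\models\Diamond\varphi$ iff all entries of some successor tuple satisfy $\varphi$.

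**Definition 2.** The logic $\mathbb K_n\oplus\Gamma$ is the least set containing the tautologies, $\Box\top$, the formulas in $\Gamma$, and
$$\mathtt K_n:\quad \Box p_0\wedge\dots\wedge\Box p_n\to\Box\bigvee_{i<j}(p_i\wedge p_j),$$
and closed under modus ponens, substitution, and the rule $\mathtt{RM}$: from $\varphi\to\psi$ infer $\Box\varphi\to\Box\psi$. A logic is *normal* if it contains $\mathbb K=\mathbb K_1$.

**Definition 3 ([14]).** Let $P$ be a set of letters. A relation $Z$ between two models is a *$P$-bisimulation* if the following hold whenever $wZw'$:

- $w$ and $w'$ agree on $P$;
- for every successor tuple $t$ of $w$, there is a successor tuple of $w'$ each of whose entries is related to some entry of $t$;
- the same holds with $w$ and $w'$ interchanged.

When $P$ contains all letters, $Z$ is a *$wa^n$-bisimulation*.

$P$-bisimilarity is an equivalence relation and preserves formulas over $P$. For finite $P$, there are finitely many formulas over $P$ of depth at most $d$, up to equivalence. Those true at a point form its *$(P,d)$-type*, which we also treat as a single formula.

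The *unraveling* $T_d(\mathcal M,w)$ consists of the paths $w(t_1,i_1)\dots(t_j,i_j)$ with $j\le d$. Here $t_h$ is a successor tuple of the endpoint of the preceding path, and the new endpoint is the $i_h$-th entry of $t_h$. Paths have the valuation of their endpoints. A path $s$ of length less than $d$ has the successor tuple $(s(t,1),\dots,s(t,n))$ for each successor tuple $t$ of its endpoint. By induction, the root agrees with $w$ on formulas of depth at most $d$.

**Lemma 1.** If $\mathcal M,w$ and $\mathcal N,v$ have the same $(P,d)$-type, then the roots of $T_d(\mathcal M,w)$ and $T_d(\mathcal N,v)$ are $P$-bisimilar.

*Proof.* Relate paths of equal length $j$ whose endpoints have the same $(P,d-j)$-type. Let $j<d$, and suppose that one endpoint has a successor tuple whose entries have the $(P,d-j-1)$-types $\tau_1,\dots,\tau_n$. Then both endpoints satisfy $\Diamond(\tau_1\vee\dots\vee\tau_n)$, which provides the required tuple on the other side. ∎

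We will often use *colors* $c_1,\dots,c_n$: satisfiable, pairwise incompatible Boolean formulas in fresh letters. The formula $\mathrm{Col}=\bigwedge_i\Box c_i$ says that every successor tuple has exactly one entry of each color. We write $uEv$ if $v$ has color $c_1$ and occurs in a successor tuple of $u$.

## 3 Characterization with optimal depth

Put $\ell=2^{q-n+1}-1$ if $q\ge n$, and $\ell=0$ otherwise.

**Theorem 1.** Let $\alpha(x)$ be a first-order formula of quantifier rank at most $q$ that is invariant under $wa^n$-bisimulation (over finite models). Then $\alpha$ is equivalent (over finite models) to a modal formula of depth at most $\ell$. In neither version can $\ell$ be lowered.

We follow Otto's game strategy [16] for $q-n$ rounds. The last $n$ rounds can be played without shrinking the radius, because they are too few to pick out a whole new tuple of $R$.

**Lemma 2 (locality).** For $\alpha$ as above and every (finite) $\mathcal M,w$, the formula $\alpha$ holds at $w$ iff it holds at the root of $T=T_\ell(\mathcal M,w)$.

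*Proof.* Extend $T$ to a model $T^+$ by adding the points $(u,j)\in W\times\mathbb Z_{n+1}$, each with the valuation of $u$. Whenever $Ruv_1\dots v_n$, give $(u,j)$ the successor tuple $((v_1,j+1),\dots,(v_n,j+n))$. Give each path of length $\ell$ ending in $u$ the same successor tuples as $(u,0)$. The root of $T^+$ is bisimilar to $w$, and every tuple of its relation has $n+1$ distinct entries.

Let $\mathcal S$ be the disjoint union of $q+1$ copies of $T^+$ and $q+1$ copies of $T$. It is finite if $\mathcal M$ is. Let $a_0$ be the root of a copy of $T^+$, and $b_0$ the root of a copy of $T$. By invariance, it suffices to win the $q$-round Ehrenfeucht–Fraïssé game on $(\mathcal S,a_0)$ and $(\mathcal S,b_0)$ for Duplicator.

A *fresh answer* to a move is the corresponding point in an unpebbled copy of the same kind. One is always available. Repeated moves will always receive repeated answers. If $q<n$, no tuple of the relation can be completely pebbled, so fresh answers win. Assume $q\ge n$.

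Two points are adjacent if they occur in a common tuple of the relation. Let $B_r(\bar a)$ be the induced submodel on the points within distance $r$ of $\bar a$. Consider the following condition.

> $(I_d)$ The pebbled pairs are divided into clusters. On each side, different clusters are at distance greater than $d$. For each cluster $(\bar a,\bar b)$ there is an isomorphism $B_{d-1}(\bar a)\to B_{d-1}(\bar b)$ sending $\bar a$ to $\bar b$.

Initially $(I_{\ell+1})$ holds, since both balls are copies of $T$. Suppose $(I_{2d})$ holds and Spoiler picks $a$, say on the left.

If $a$ is farther than $d$ from all clusters, a fresh answer starts a new cluster. Otherwise $a$ is within distance $d$ of a unique cluster $\bar a$. Duplicator answers with its image $b$ under that cluster's isomorphism, and adds the pair to the cluster. Every tuple meeting $B_{2d-2}(\bar a)$ lies in $B_{2d-1}(\bar a)$, and likewise for $\bar b$. Hence $b$ is within distance $d$ of $\bar b$, and the isomorphism maps $B_{d-1}(\bar aa)$ onto $B_{d-1}(\bar bb)$. The other clusters are farther than $d$ from $a$ and $b$. In both cases $(I_d)$ holds.

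After $q-n$ rounds we have $(I_2)$. The radius-one balls of different clusters are now disjoint, so their isomorphisms combine into a bijection. In the last $n$ rounds, Duplicator uses this bijection inside the balls and fresh answers outside them. Equality and letters are preserved. A completely pebbled tuple of the relation, on either side, has $n+1$ distinct entries, so one of them was pebbled before the last $n$ rounds. The tuple therefore lies in one of the balls, and it is preserved too. ∎

*Proof of Theorem 1.* Let $P$ be the set of letters of $\alpha$. We may assume that all other letters are false everywhere. By Lemmas 1 and 2, the truth of $\alpha$ depends only on the $(P,\ell)$-type. Hence $\alpha$ is equivalent to the disjunction of the $(P,\ell)$-types of its (finite) models.

For optimality, let $q\ge n$ and define
$$\theta_0=\bot,\qquad\theta_{j+1}=\mathrm{Col}\wedge\Box(c_1\wedge\theta_j).$$
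By induction, $\theta_j$ fails at $u$ iff $u$ starts an $E$-path that either has length $j$, or is shorter and ends in a point refuting $\mathrm{Col}$.

The relation $E$ is definable with quantifier rank $n-1$. By halving paths, each $E^t$ with $t\le2^i$ is definable with rank $n-1+i$. Both $\mathrm{Col}$ and $\theta_1$ are definable with rank $n$. For $i\ge1$, the formula $\neg\theta_{2^{i+1}-1}(u)$ is equivalent to
$$\exists v\Big(\big(uE^{2^i}v\wedge\neg\theta_{2^i-1}(v)\big)\vee\bigvee_{t<2^i}\big(uE^tv\wedge\neg\mathrm{Col}(v)\big)\Big).$$
So $\theta_{2^{i+1}-1}$ is definable with rank $n+i$, and $\theta_\ell$ with rank $q$. Being modal, $\theta_\ell$ is invariant.

Take points $u_0,\dots,u_\ell$ of color $c_1$ and points $o_2,\dots,o_n$ of colors $c_2,\dots,c_n$. Let $R$ consist of the tuples $(u_j,u_{j+1},o_2,\dots,o_n)$ for $j<\ell$. Then $\theta_\ell$ fails at $u_0$. Deleting the last tuple makes it true there, but changes no formula of depth less than $\ell$ at $u_0$. ∎

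**Remark 1.** This example also shows that the radius in Lemma 2 is the least possible. For $q\ge n$ we have $n\ell\le2^q-n<2^q-1$. So the radius conjectured in [14] suffices, but is not the least one for any $q\ge n$.

## 4 Interpolation

Let $L$ be a logic. Write $\Delta\vdash^*\chi$ if $\chi$ is derivable from $\Delta\cup L$ by modus ponens and $\mathtt{RM}$. We consider four properties. In the first three, $\gamma$ may use only letters common to $\varphi$ and $\psi$.

- *Craig interpolation:* if $\varphi\to\psi\in L$, then $\varphi\to\gamma,\ \gamma\to\psi\in L$ for some $\gamma$.
- *Deductive interpolation:* if $\varphi\vdash^*\psi$, then $\varphi\vdash^*\gamma$ and $\gamma\vdash^*\psi$ for some $\gamma$.
- *Weak interpolation* (Maksimova [15]): if $\varphi,\psi\vdash^*\bot$, then $\varphi\vdash^*\gamma$ and $\gamma,\psi\vdash^*\bot$ for some $\gamma$.
- *Uniform interpolation:* for every $\varphi$ and every set $P$ of its letters there is $\gamma$ over $P$ such that $\varphi\to\gamma\in L$, and $\gamma\to\psi\in L$ whenever $\varphi\to\psi\in L$ and the common letters of $\varphi,\psi$ lie in $P$.

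For first-degree logics we reduce all four to one question about finite hypergraphs, and then answer that question.

### 4.1 Patterns

**Definition 4.** A *pattern* $f$ on a finite set $X$ consists of a *root* $x\in X$ and an upward closed family of nonempty subsets of $X$, called *large*. The minimal large sets are its *edges*, and they must have at most $n$ elements. A pattern is *live* if it has an edge, and *dead* otherwise.

The *image* of $f$ under a map $\pi:X\to Y$ has root $\pi(x)$, and $U\subseteq Y$ is large in it iff $\pi^{-1}U$ is large in $f$. If $\pi$ is onto and the image is $h$, we call $\pi:f\to h$ a *cover* and say that $f$ covers $h$. A class is *hereditary* if it is closed under images.

Two facts will be used constantly. First, $\pi$ sends large sets to large sets. Second, every edge $B$ of the image *lifts*: it equals $\pi(A)$ for any edge $A\subseteq\pi^{-1}B$.

Given a valuation on $X$, we evaluate first-degree formulas in $f$ as follows. Letters outside modalities are read at the root, and $\Diamond\beta$ holds iff the truth set of the Boolean formula $\beta$ is large. For a set $\Gamma$ of first-degree formulas, let $\mathcal C_\Gamma$ be the class of patterns satisfying $\Gamma$ under all valuations. It is hereditary, since valuations can be pulled back along maps.

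In a finite model, the *pattern at $w$* is the pattern on $W$ with root $w$ whose large sets are those containing all entries of some successor tuple of $w$. Conversely, a choice of such a pattern for each $w$ defines a relation $R$: list the edges as $n$-tuples, with repetitions. A *$\mathcal C$-model* is a finite model all of whose patterns lie in $\mathcal C$.

The next lemma is a version of the completeness theorems of Lewis [12] and Apostoli [1].

**Lemma 3.** For first-degree $\Gamma$, the logic $L=\mathbb K_n\oplus\Gamma$ consists of the formulas true throughout all $\mathcal C_\Gamma$-models. Moreover, $L$ determines $\mathcal C_\Gamma$.

*Proof.* Soundness is immediate. For completeness, let $\Sigma$ be the set of subformulas of a consistent formula. Let $W$ be the set of traces $\Delta\cap\Sigma$ of maximal $L$-consistent sets, and choose a set $\Delta_w$ for each trace $w$. For $U\subseteq W$, let $\chi_U$ be the Boolean combination of members of $\Sigma$ saying that the trace lies in $U$. Declare $U$ large at $w$ iff $\Diamond\chi_U\in\Delta_w$.

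This family is upward closed and omits $\emptyset$. Suppose that a minimal member $A$ contains distinct points $a_0,\dots,a_n$. By minimality, $\Delta_w$ contains $\Box\chi_{(W\setminus A)\cup\{a_i\}}$ for each $i$. By $\mathtt K_n$ it contains $\Box\chi_{W\setminus A}$, a contradiction. So we have a pattern with root $w$. Substituting formulas $\chi_U$ for the letters of $\Gamma$ shows that it belongs to $\mathcal C_\Gamma$.

Make a letter true at $w$ iff it belongs to $w$. Each $\theta\in\Sigma$ is $L$-equivalent to $\chi_{\{w:\theta\in w\}}$, so induction gives $w\models\theta$ iff $\theta\in w$.

Finally, every $f\in\mathcal C_\Gamma$ occurs in a $\mathcal C_\Gamma$-model, with any desired valuation: give each point $u$ the image of $f$ under the transposition of $u$ and the root. Hence $\mathcal C_\Gamma$ is the class of patterns validating all first-degree theorems of $L$. ∎

### 4.2 Amalgamation

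**Definition 5.** Let $\pi:f\to h$ and $\rho:g\to h$ be covers, where $f,g,h$ are patterns on $X,Y,Z$. An *amalgam* is a pattern on
$$X\times_ZY=\{(u,v):\pi(u)=\rho(v)\}$$
whose images under the two projections are $f$ and $g$. A hereditary class *amalgamates* if any two such covers in the class have an amalgam in the class.

The link between interpolation and amalgamation is classical [7]. Our condition is a rooted form of the weak preservation of finite surjective pullbacks, which Seifan, Schröder and Pattinson [18] used to prove uniform interpolation for rank-one logics. Lemma 4 adapts their idea to axioms such as $\mathtt T$, which mention the current point. In this subsection, $L=\mathbb K_n\oplus\Gamma$ is first-degree and $\mathcal C=\mathcal C_\Gamma$.

**Lemma 4.** If $\mathcal C$ amalgamates, then $L$ has uniform interpolation.

*Proof.* We consider only types realized in $\mathcal C$-models. Let $Q,Q'$ be finite sets of letters and $P=Q\cap Q'$. We prove the following by induction on $d$.

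> If $d\le e$, and a $(Q,d)$-type $s$ and a $(Q',e)$-type $t$ restrict to the same $(P,d)$-type, then some point of a $\mathcal C$-model realizes both.

For $d=0$, take a point realizing $t$ and adjust the letters in $Q\setminus P$.

For $d>0$, let $w$ realize $s$ and $v$ realize $t$. Let $X,Y,Z$ be the sets of $(Q,d-1)$-, $(Q',e-1)$- and $(P,d-1)$-types. Sending points to their types turns the patterns at $w$ and $v$ into patterns $f$ on $X$ and $g$ on $Y$. By hypothesis, they cover the same pattern on $Z$ under restriction. Let $k\in\mathcal C$ be an amalgam.

By induction, each pair in $X\times_ZY$ is realized in some $\mathcal C$-model. Form the disjoint union of these models and add a point $u$ with the valuation prescribed by $s$ and $t$. Map the root of $k$ to $u$ and every other pair to its realization, and give $u$ the image of $k$. This is a $\mathcal C$-model.

We show by induction on $j\le d$ that $u$ and $w$ have the same $(Q,j)$-type. This is clear for $j=0$. Suppose it holds for some $j<d$, and let $\chi$ over $Q$ have depth at most $j$. Then every pair $(a,b)$, including the root, is mapped to a point that satisfies $\chi$ iff $\chi\in a$. So $u\models\Diamond\chi$ iff $\{a:\chi\in a\}$ is large in $f$, that is, iff $w\models\Diamond\chi$. Thus $u$ realizes $s$. The same argument with $g$ shows that it realizes $t$.

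Now let $\varphi$ have depth $d$ and set of letters $Q\supseteq P$. Let $\gamma$ be the disjunction of the $(P,d)$-types of points satisfying $\varphi$. Then $\varphi\to\gamma\in L$. Given $\psi$ as in the definition, let $Q'$ consist of $P$ and the letters of $\psi$. If $\gamma\wedge\neg\psi$ is satisfiable in a $\mathcal C$-model, then so is $\varphi\wedge\neg\psi$, by the displayed claim. Lemma 3 finishes the proof. ∎

For the converse, we spread a single failure of amalgamation over all points of two models.

**Lemma 5.** If $\mathcal C$ does not amalgamate, there are first-degree formulas $\varphi,\psi$ with $\varphi\to\neg\psi\in L$ such that no $\gamma$ in their common letters satisfies both $\varphi\vdash^*\gamma$ and $\gamma,\psi\vdash^*\bot$. Hence $L$ has none of the four interpolation properties.

*Proof.* Take covers $f\to h\leftarrow g$ with no amalgam in $\mathcal C$. We may assume that they are projections $Z\times I\to Z\leftarrow Z\times J$. Indeed, embed the original sets fiberwise in such products and take images. The embeddings have retractions over $Z$, which would carry an amalgam of the new patterns to one of the old.

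Let the roots be $(z_0,i_0)$ and $(z_0,j_0)$. Let $f_{z,i}$ be the image of $f$ under the product of transpositions $(z_0\,z)\times(i_0\,i)$. Define $g_{z,j}$ and $h_z$ similarly. Each diagram $f_{z,i}\to h_z\leftarrow g_{z,j}$ is isomorphic to the original one, so it has no amalgam in $\mathcal C$.

Over three disjoint sets of letters, choose families $(\zeta_z)$, $(\xi_i)$, $(\eta_j)$ of satisfiable Boolean formulas, each family exclusive and exhaustive. Put
$$\delta_{z,i}=\zeta_z\wedge\xi_i\wedge\bigwedge_{U\subseteq Z\times I}\pm\Diamond\bigvee_{(z',i')\in U}(\zeta_{z'}\wedge\xi_{i'}),$$
where the conjunct for $U$ is negated iff $U$ is not large in $f_{z,i}$. Define $\varepsilon_{z,j}$ in the same way from $g_{z,j}$ and the $\eta$'s. Let $\varphi=\bigvee\delta_{z,i}$ and $\psi=\bigvee\varepsilon_{z,j}$.

In any $\mathcal C$-model, the three families define a map to $Z\times I\times J$. If a point satisfied $\delta_{z,i}\wedge\varepsilon_{z',j}$, then $z=z'$, and the image of its pattern would be an amalgam of $f_{z,i}$ and $g_{z,j}$. So $\varphi\to\neg\psi\in L$.

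The patterns $f_{z,i}$, $g_{z,j}$ and $h_z$ define $\mathcal C$-models $\mathcal M$, $\mathcal N$ and $\mathcal H$ on $Z\times I$, $Z\times J$ and $Z$. For the valuations, use one fixed satisfying assignment of each $\zeta_z,\xi_i,\eta_j$. Then $\varphi$ is true throughout $\mathcal M$, and $\psi$ throughout $\mathcal N$. By induction, both projections to $\mathcal H$ preserve and reflect formulas in the letters of the $\zeta$'s. If $\gamma$ is such a formula and $\varphi\vdash^*\gamma$, then $\gamma$ is true throughout $\mathcal M$, hence throughout $\mathcal H$ and $\mathcal N$. Therefore $\gamma,\psi\nvdash^*\bot$.

A Craig or deductive interpolant between $\varphi$ and $\neg\psi$ would be a formula of the excluded kind, and uniform interpolation implies Craig interpolation. ∎

### 4.3 The classes that amalgamate

Call a live pattern *disjunctive* if all its edges are singletons, and *conjunctive* if it has just one edge. The following is the main step. The idea is that any other shape lets amalgamation produce larger and larger edges, which the bound $n$ forbids.

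**Proposition 1.** Let $\mathcal C$ be a nonempty amalgamating class of live patterns. Then all its members are disjunctive, or all are conjunctive.

*Proof.* Any two members have a common cover in $\mathcal C$, since both cover the one-point live pattern. By repeated amalgamation, finitely many covers of $f$ have a common cover whose composite maps to $f$ agree.

Let $m(f)$ be the least size of an edge of $f$, and let $\mu\le n$ be the maximum of $m$ on $\mathcal C$. Passing to a cover cannot decrease $m$.

Let $f\in\mathcal C$ have domain $X$ and root $x$. Call a nonempty set $N\subseteq X\setminus\{x\}$ *negligible* if $N$ is not large and $X\setminus N$ is large. A point is negligible if its singleton is.

Given such an $N$ and any $g\in\mathcal C$ on $Y$, extend $g$ by a new point $*$ that lies in no edge. Send $N$ and $*$ to $1$, and all other points to $0$. Then $f$ and the extension of $g$ cover the same pattern, with root $0$ and sole edge $\{0\}$. So $\mathcal C$ contains an amalgam on
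$$\big((X\setminus N)\times Y\big)\cup N.$$
We say that it is obtained by *grafting $g$ beside $N$*. It covers $f$, and the second projection shows:

$(\ast)$ If $A$ is large in the graft, then the second coordinates of $A\setminus N$ form a large set of $g$. In particular, $|A\setminus N|\ge m(g)$.

*Step 1. Every $f\in\mathcal C$ has an edge without negligible points.*

Choose $g$ with $m(g)=\mu$. For each negligible point $v$, graft $g$ beside $\{v\}$ to obtain $k_v$. By $(\ast)$, every large set of $k_v$ containing $v$ has more than $\mu$ elements. Take a common cover of the $k_v$ over $f$. It has a large set with at most $\mu$ elements. The image of this set in each $k_v$ must omit $v$. Its image in $f$ is thus a large set without negligible points.

*Step 2. If $\mu\ge2$, all members are conjunctive.*

Suppose not. Then the class $\mathcal D$ of members with at least two edges and with $m=\mu$ is nonempty, by taking a common cover. It is closed under covers in $\mathcal C$, since edges lift.

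Let $f\in\mathcal D$, and let $\kappa$ be the intersection of its edges. It is a proper subset of each edge, so $|\kappa|<\mu$. Take an edge $A$ from Step 1. For $v\in A\setminus\{x\}$, the set $\{v\}$ is not large and $v$ is not negligible. So $X\setminus\{v\}$ is not large, which means $v\in\kappa$. It follows that $A=\kappa\cup\{x\}$, with $x\notin\kappa$ and $\kappa\ne\emptyset$. In particular, some edge of $f$ omits the root.

Among all $f\in\mathcal D$ and all their edges omitting the root, choose $f$ and $B$ with $|B|$ maximal. The set $N=B\setminus\kappa$ is a nonempty proper subset of $B$, and its complement contains $A$. So it is negligible. Graft a pattern with $m=\mu$ beside $N$, and lift $B$ to an edge $B'$. Then $B'$ omits the root and contains $N$. By $(\ast)$,
$$|B'|\ge|N|+\mu>|N|+|\kappa|=|B|,$$
contradicting maximality.

*Step 3. If $\mu=1$ and the root singleton of some member is not large, all members are disjunctive.*

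Let $\mathcal D$ now be the class of members whose root singleton is not large. It is closed under covers in $\mathcal C$, and every member of $\mathcal C$ has a cover in it. Each $f\in\mathcal D$ has a large singleton other than $\{x\}$. Collapsing all non-root points shows that $\mathcal C$ contains the pattern $g$ on $\{0,1\}$ with root $0$ and sole edge $\{1\}$.

Choose $f\in\mathcal D$ and an edge $A$ of $f$ with $|A|$ maximal. It suffices to refute $|A|\ge2$. In that case, the set $T=\{t:\{t\}\text{ is large}\}$ is nonempty and disjoint from $A\cup\{x\}$.

We may assume $x\notin A$. Otherwise $N=A\setminus\{x\}$ is negligible, as its complement contains $T$. Graft $g$ beside $N$ and lift $A$. By maximality, the lift is $N\cup\{(x,i)\}$ for a single $i$, and $i=1$ by $(\ast)$. So the lift omits the root $(x,0)$, and we can use the graft and the lift in place of $f$ and $A$.

Now $A$, $T$ and their complements are all large. So the characteristic functions of $A$ and $T$ map $f$ onto the same pattern, with root $0$ and edges $\{0\},\{1\}$. An amalgam has domain $\{(u,v):u\in A\Leftrightarrow v\in T\}$. Since $\mu=1$, it has a large singleton $\{(u,v)\}$. Projecting gives $u,v\in T$. But then $u\in A\cap T$, a contradiction.

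*Step 4. If the root singleton of every member is large, all members are disjunctive.*

Suppose that $f\in\mathcal C$ has an edge $A$ with $|A|\ge2$. Then $x\notin A$. For a live pattern $h$, form $h^+$ by adding a new point $o$, making it the root, and adding the edge $\{o\}$. Let $\mathcal C'$ be the class of live $h$ with $h^+\in\mathcal C$.

The class $\mathcal C'$ is hereditary, and it amalgamates. To see the latter, extend two given covers by $o\mapsto o$ and take an amalgam in $\mathcal C$. Its root $(o,o)$ is the only point over $o$, and forms an edge. Removing this point and restoring the old roots gives an amalgam in $\mathcal C'$.

Delete $x$ from $f$ and choose a new root in $A$. This gives a non-disjunctive member of $\mathcal C'$ whose root singleton is not large. By Steps 2 and 3 applied to $\mathcal C'$, all members of $\mathcal C'$ are conjunctive. So every member of $\mathcal C$ has at most one edge omitting the root.

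Pick $v\in A$. It is negligible in $f$, so graft $f$ itself beside $\{v\}$. A lift of $A$ contains $v$ and omits the root. The set $(X\setminus\{v\})\times A$ is also large, being the preimage of $A$ under the second projection. It omits both $v$ and the root. So the graft has two edges omitting the root, a contradiction.

Steps 2–4 exhaust the cases. ∎

The *support* of a pattern is the union of its edges. Within each of the two kinds, a pattern on a given set is determined by its root and support. The support of an image is the image of the support.

**Lemma 6.** A nonempty hereditary class of disjunctive patterns amalgamates iff, for some $b\in\{1,2,\infty\}$, it consists of either

- all disjunctive patterns with support of size at most $b$, or
- all such patterns whose root belongs to the support.

The same holds for conjunctive patterns, with $b\in\{1,2\}$.

*Proof.* Suppose the class amalgamates, and let $b$ be the supremum of the sizes of supports. Taking images, we obtain all patterns of the given kind whose support has size at most $b$ and contains the root.

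Suppose some member has its root outside the support. A common cover with any other member again has its root outside the support, and its support is at least as big as that of the other member. Taking images now yields all patterns of the given kind with support of size at most $b$.

Suppose $3\le b<\infty$. Take a member whose support is its whole domain $X$, where $|X|=b$, and a point $v\ne x$. The characteristic functions of $X\setminus\{x\}$ and $\{v\}$ give the same image. An amalgam has domain
$$\big(\{x\}\times(X\setminus\{v\})\big)\cup\big((X\setminus\{x\})\times\{v\}\big).$$
Its support projects onto $X$ on both sides, so it contains all these $2b-2>b$ points. This is impossible. In the conjunctive case, $b\le n$ also excludes $b=\infty$.

Conversely, let $S,S'$ be supports with the same image in $Z$. For $b=1$ or $b=\infty$, use the support $(S\times S')\cap(X\times_ZY)$. For $b=2$, write $S=\{s_1,s_2\}$ and $S'=\{t_1,t_2\}$, possibly with repetitions, so that $s_i$ and $t_i$ have the same image. Use $\{(s_1,t_1),(s_2,t_2)\}$. If both supports contain their roots, we can take $s_1,t_1$ to be the roots. ∎

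We can now collect the results. Over $\mathbb K$, the axiom $\mathtt{alt}_b=\bigvee_{i=0}^b\Box(\bigwedge_{j<i}p_j\to p_i)$ allows at most $b$ successors.

**Theorem 2.** Let $n\ge2$, and let $L$ be a consistent first-degree extension of $\mathbb K_n$. Then uniform, Craig, deductive and weak interpolation are equivalent for $L$. They hold iff $L$ is one of the following seventeen logics.

| Base logic | Extended by any subset of | Number of logics |
|---|---|---|
| $\mathbb K$, $\ \mathbb K\oplus\mathtt{alt}_1$ or $\mathbb K\oplus\mathtt{alt}_2$ | $\{\Diamond\top,\ p\wedge\Diamond\top\to\Diamond p\}$ | 12 |
| $\mathbb K_2\oplus(\Diamond p\wedge\Diamond q\to\Diamond(p\wedge q))$ | $\{\Diamond\top,\ \Diamond p\to p\}$ | 4 |
| $\mathbb K\oplus\Box\bot$ | $\emptyset$ | 1 |

*Proof.* A hereditary class contains all dead patterns or none. Covers preserve and reflect being dead, and dead patterns have dead amalgams. So a class amalgamates iff its live part does.

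By Proposition 1 and Lemma 6, there are eight possible nonempty live parts. Six are disjunctive, and two are conjunctive with $b=2$; for $b=1$ the two kinds coincide. Each may be taken with or without the dead patterns. Adding the class of dead patterns alone, we get seventeen nonempty amalgamating classes.

The table defines exactly these classes. The axiom $\mathtt K_b$ bounds the size of edges by $b$, as in the proof of Lemma 3. The axiom $\Diamond p\wedge\Diamond q\to\Diamond(p\wedge q)$ allows at most one edge, and $\Diamond\top$ excludes dead patterns. The other optional axiom in each row puts the root in the support of every live pattern. By Lemma 3, the seventeen logics are distinct. By Lemmas 4 and 5, they have uniform and Craig interpolation, and every other consistent first-degree extension has none of the four properties.

It remains to derive deductive and weak interpolation for the seventeen. Put $\blacksquare\chi=\Diamond\chi\vee\neg\Diamond\top$ in the second row, and $\blacksquare=\Box$ in the others. Then $\blacksquare$ is a normal box. In the second row, $\Diamond\chi$ is equivalent to $\blacksquare\chi\wedge\Diamond\top$. So in every row, $\mathtt{RM}$ is interderivable with necessitation for $\blacksquare$.

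Write $\chi^{(k)}=\bigwedge_{i\le k}\blacksquare^i\chi$. By the deduction theorem for normal logics, $\varphi\vdash^*\psi$ implies $\varphi^{(k)}\to\psi\in L$ for some $k$. Likewise, $\varphi,\psi\vdash^*\bot$ implies $\varphi^{(k)}\to\neg\psi^{(k)}\in L$ for some $k$. Craig interpolants of these implications are as required. ∎

**Corollary 1.** Every first-degree extension of $\mathbb K_n$ with Craig interpolation contains $\mathbb K_2$. If it contains $\mathtt T:\Box p\to p$ or $\mathtt D:\Box p\to\Diamond p$, it is normal. The logics $\mathbb K_n\oplus\mathtt T$ and $\mathbb K_n\oplus\mathtt D$ have none of the four interpolation properties.

*Proof.* The first claim is read off the table. The pattern with root $x$ and sole edge $\{x,y\}$ validates all axioms of the second row, but refutes $\mathtt T$ and $\mathtt D$. The pattern with root $x$ and edges $\{x\},\{y,z\}$ validates $\mathtt T$ and $\mathtt D$, but refutes $\mathtt K_1$. ∎

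**Remark 2.** The restriction to first-degree axioms is needed. Consider the frame with points $w,d_1,\dots,d_n$ whose relation consists of $(w,d_1,\dots,d_n)$ and the tuples $(d_{i+1},d_i,\dots,d_i)$. It refutes $\mathtt K_{n-1}$.

The letter-free formula $\nu_i=\Diamond^{i-1}\Box\bot$ defines $d_i$, so $w$ is definable too. The value of $p$ at $d_i$ is expressed at $w$ by $\Box(\nu_i\wedge p)$, and at $d_j$, for $j\ge i$, by $\Diamond^{j-i}p$. Thus at each point, the formulas over $P$ express exactly the Boolean functions of the $P$-values at reachable points. Propositional interpolation, applied at each point separately, gives Craig interpolation for the logic of this frame.

## 5 Existence of interpolants

We return to $\mathbb K_n$ itself. When a logic lacks interpolation, one can still ask whether a given implication has an interpolant. This problem is harder than validity for some logics [3, 9], and no harder for others [10]. Our starting point is the usual bisimulation criterion, one direction of which is used in [14].

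**Lemma 7.** Let $P$ be the set of letters common to $\varphi$ and $\psi$. Then $\varphi\to\neg\psi$ has no Craig interpolant in $\mathbb K_n$ iff $\varphi$ and $\psi$ hold at $P$-bisimilar points.

*Proof.* Such points rule out an interpolant, by invariance. Conversely, let $d$ bound the depths of both formulas. By completeness, $\varphi$ provably implies the disjunction of the $(P,d)$-types of its models. If that disjunction is not an interpolant, some model of $\psi$ has one of these types. Apply Lemma 1. ∎

We work in negation normal form. A *bag* is a finite list $(\Gamma_1,\dots,\Gamma_m)$ of finite sets of formulas. It is *realizable* if there are pairwise $P$-bisimilar points $w_i\models\Gamma_i$.

An *expansion* of a set is obtained by repeatedly replacing a conjunction by both conjuncts, and a disjunction by one disjunct, until only constants, literals and modal formulas remain. A *distribution* of an expansion $\Delta$ is a partition of $\{\chi:\Box\chi\in\Delta\}$ into $n$ numbered, possibly empty, parts.

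**Lemma 8.** A bag $(\Gamma_1,\dots,\Gamma_m)$ is realizable iff its sets have expansions $\Delta_1,\dots,\Delta_m$ with the following two properties.

1. The literals and constants of the respective $\Delta_i$ are satisfied by assignments that agree on $P$.
2. For every $i$ and every $\Diamond\chi\in\Delta_i$, one can choose
   - a distribution $(\Lambda_1,\dots,\Lambda_n)$ of $\Delta_i$ and a nonempty $\sigma\subseteq\{1,\dots,n\}$, and
   - for each $h\le m$, a distribution $(\Theta^h_1,\dots,\Theta^h_n)$ of $\Delta_h$ and a surjection $s_h:\{1,\dots,n\}\to\sigma$,

   so that for every $j\le n$, the bag $\mathcal B_j$ consisting of $\Lambda_j\cup\{\chi\}$ and all $\Theta^h_r$ with $s_h(r)=j$ is realizable.

*Proof.* Given a realization, choose expansions true at the $w_i$. Let $(v_1,\dots,v_n)$ witness $\Diamond\chi$ at $w_i$. Call $\sigma$ *available* at $w_h$ if $w_h$ has a successor tuple each of whose entries is $P$-bisimilar to some $v_j$ with $j\in\sigma$. By bisimilarity, the same sets are available at all $w_h$, and $\{1,\dots,n\}$ is one of them.

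Take a minimal available $\sigma$, and a corresponding tuple for each $w_h$. Choose $s_h(r)\in\sigma$ so that the $r$-th entry of this tuple is $P$-bisimilar to $v_{s_h(r)}$. The range of $s_h$ is available, so it equals $\sigma$. To obtain the distributions, assign each boxed formula to an entry of the relevant tuple that satisfies it. These entries realize the bags $\mathcal B_j$.

Conversely, take the disjoint union of realizations of all the bags $\mathcal B_j$, for all pairs $(i,\chi)$. Add points $w_1,\dots,w_m$ with the assignments from (1). For each $(i,\chi)$, give $w_i$ the tuple of points realizing the sets $\Lambda_j\cup\{\chi\}$. Also give every $w_h$, including $w_i$, the tuple of points realizing $\Theta^h_1,\dots,\Theta^h_n$. Then $w_h\models\Delta_h$ for every $h$.

Every tuple introduced for $(i,\chi)$ contains a realizing point of $\mathcal B_j$ for each $j\in\sigma$. So at any $w_h$ it is answered by the $\Theta^h$-tuple. Hence the $w_h$ are pairwise $P$-bisimilar. ∎

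A formula can be written as a string, or as a directed acyclic graph (DAG) in which equal subformulas are stored once.

**Theorem 3.** For every fixed $n\ge2$, deciding whether an implication has a Craig interpolant in $\mathbb K_n$ is PSpace-complete for strings, and coNExpTime-complete for DAGs.

*Proof. Upper bounds.* Starting from $(\{\varphi\},\{\psi\})$, apply Lemma 8 recursively and guess all choices. Discard empty sets from bags, which does not affect realizability.

The *weight* of a set or bag is the total length of its formulas. Let $N$ be the initial weight and $d$ the modal depth. Every set that occurs has weight at most $N$. The sets $\Theta^h_r$ together weigh no more than the parent bag, so each $\mathcal B_j$ weighs at most $N$ more than its parent. The recursion has depth at most $d$. Hence all bags have weight at most $(d+1)N$, and each has at most $n(d+1)N$ children.

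For strings, a depth-first traversal uses polynomial space, and Savitch's theorem applies. For DAGs of size $s$, we have $N\le2^{O(s)}$ and $d\le s$. The whole recursion tree then has size $2^{O(s^2)}$, so non-existence of an interpolant is in NExpTime.

*Lower bound for strings.* Satisfiability in $\mathbb K$ is PSpace-hard [11]. Translate formulas in negation normal form by keeping the Boolean structure and putting
$$(\Box\chi)^t=\mathrm{Col}\wedge\Box(c_1\wedge\chi^t),\qquad(\Diamond\chi)^t=\mathrm{Col}\wedge\Diamond(c_1\to\chi^t).$$
A model of $\chi^t$ gives a Kripke model of $\chi$ with relation $E$. Conversely, in a Kripke model of $\chi$, replace each point by $n$ copies of the $n$ colors, and each successor by the tuple of its copies. This gives a model of $\chi^t$. So $\chi^t\to\bot$ has an interpolant iff $\chi$ is unsatisfiable.

*Lower bound for DAGs.* We use oracle-3-satisfiability, which is NExpTime-complete [4]. An instance is a Boolean formula $F(\bar x,t_1,t_2,t_3)$, where $\bar x=x_1\dots x_k$ contains three designated disjoint blocks $\bar b_1,\bar b_2,\bar b_3$ of $s$ variables each. The question is whether some $A:\{0,1\}^s\to\{0,1\}$ makes $F(\bar x,A(\bar b_1),A(\bar b_2),A(\bar b_3))$ true for all values of $\bar x$. We may assume that $t_1$ occurs in $F$.

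As in [3, 9], the plan is to force exponentially many points to be bisimilar. The common letters will be $P=\{p,e\}$. Using a private letter $r$ and private colors $c'_i$, put
$$D_0=\top,\qquad D_{j+1}=\Diamond\big(r\wedge(p\leftrightarrow c'_1)\wedge(c'_1\to D_j)\big)\wedge\bigwedge_i\Box(r\to c'_i),$$
and $\varphi=D_k\wedge(e\vee\neg e)$. A point satisfying $D_{j+1}$ has a successor tuple with exactly one $p$-entry, and that entry satisfies $D_j$.

For the other formula, let $\boxtimes\chi=\bigwedge_i\Box(c_i\wedge\chi)$. It says that $\mathrm{Col}$ holds and all entries of all successor tuples satisfy $\chi$. Define
$$\mathrm{keep}_j=\bigwedge_{i\le j}\big((x_i\to\boxtimes x_i)\wedge(\neg x_i\to\boxtimes\neg x_i)\big),$$
$$S(y_1,\dots,y_s)=\Diamond\big((e\leftrightarrow y_1)\wedge\Diamond((e\leftrightarrow y_2)\wedge\dots\wedge\Diamond(e\leftrightarrow y_s)\dots)\big).$$
Let $\psi$ be the conjunction of

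- $\boxtimes^j\big(\mathrm{keep}_j\wedge\boxtimes(p\wedge(x_{j+1}\leftrightarrow c_1))\big)$ for $0\le j<k$;
- $\boxtimes^j\,\mathrm{keep}_k$ for $k\le j<k+s$;
- $\boxtimes^kF(\bar x,S(\bar b_1),S(\bar b_2),S(\bar b_3))$.

As DAGs, these formulas can be built in polynomial time. By Lemma 7, it remains to show that they hold at $P$-bisimilar points iff a suitable $A$ exists.

Suppose $u_0\models\varphi$ and $v\models\psi$ are $P$-bisimilar. By induction on $j\le k$, we find a point $u_j\models D_{k-j}$ and, for each $a\in\{0,1\}^j$, a point $v_a$ such that $v_a$ is reached from $v$ in $j$ steps, is $P$-bisimilar to $u_j$, and gives $x_1\dots x_j$ the values $a$.

For the induction step, take a successor tuple of $u_j$ whose only $p$-entry $u_{j+1}$ satisfies $D_{k-j-1}$. Each $v_a$ has an answering tuple. All its entries satisfy $p$, so all are $P$-bisimilar to $u_{j+1}$. Its entries of colors $c_1$ and $c_2$ serve as $v_{a1}$ and $v_{a0}$.

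For a word $b\in\{0,1\}^s$, read as a sequence of constants, let $A(b)$ be the truth value of $S(b)$ at $u_k$. This formula is over $P$, so it has the same value at each $v_a$ with $a\in\{0,1\}^k$. The values of $\bar x$ stay fixed for $s$ steps from $v_a$. Hence $S(\bar b_i)$ evaluates there to $A$ applied to the $i$-th block of $a$. The last conjunct of $\psi$ shows that $A$ is as required.

Conversely, suppose $A$ is given. Take a chain $h_0,\dots,h_k$, and attach at $h_k$ the tree of prefixes of the words in $A^{-1}(1)$, with $h_k$ as the empty prefix. Make $p$ true everywhere, and $e$ true exactly at the prefixes ending in $1$. Turn each child $h$ of a node into a successor tuple $(h,\dots,h)$, and call the model $\mathcal H$. Then $h_k\models S(b)$ iff $A(b)=1$.

Let $\mathcal N=T_{k+s}(\mathcal H,h_0)$. A path with indices $i_1,\dots,i_m$ receives color $c_{i_m}$, and $x_j$ is true there iff $j\le m$ and $i_j=1$. The root satisfies $\psi$.

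To build $\mathcal M$, add to $\mathcal H$ points $o_2,\dots,o_n$ of colors $c'_2,\dots,c'_n$, with $p$ false and no successor tuples. Add also twins $h'_1,\dots,h'_k$ of color $c'_1$. For $j<k$, give $h_j$ the extra tuple $(h'_{j+1},o_2,\dots,o_n)$. Each twin has the same $P$-values and successor tuples as its original, including the extra one. Make $r$ true exactly at the new points. Then $h_j$ and its twin satisfy $D_{k-j}$, so $h_0\models\varphi$.

Relate each path of $\mathcal N$ to its endpoint, and to the twin of the endpoint if there is one. Constant tuples and tuples of paths answer each other. An extra tuple is answered by the tuple of paths ending in $h_{j+1}$, all of which are related to $h'_{j+1}$. So this relation is a $P$-bisimulation. ∎

**Remark 3.** The implication $\varphi\to\neg\psi$ in the last reduction is always a theorem of $\mathbb K_n$, because $\varphi$ requires a successor tuple with a $\neg p$-entry and $\psi$ forbids one. So the problem for DAGs remains coNExpTime-hard for implications known to be valid.

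## 6 Conclusion

For every $n\ge2$, we have determined the optimal depth in the van Benthem–Rosen theorem, the first-degree extensions of $\mathbb K_n$ with interpolation, and the complexity of interpolant existence in $\mathbb K_n$. Two further questions suggest themselves.

First, Remark 2 shows that axioms of higher depth can restore interpolation by naming the members of a tuple. It would be interesting to see what happens when such names are unavailable. For instance, is every extension of $\mathbb K_n\oplus\mathtt T\oplus\mathtt 4$ with Craig interpolation normal?

Second, the proof of Lemma 7 yields an interpolant no deeper than the given formulas whenever one exists, but only as a very large disjunction of types. We leave open how large such interpolants must be.
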